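\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A short proof of the optimal reports in a demand response contract based on probability of call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incentive-based demand response pays a consumer for using less energy than a baseline, and so rewards him for overstating it. Vuelvas, Ruiz and Gruosso limit this gaming with a contract in which the consumer reports a baseline and a reduced consumption and is then called at random. Their main theorem gives the reports that maximize expected profit, for a saturating quadratic utility, a consumption cap above saturation and a fixed probability of call. Its proof is a backward induction through twelve second-stage cases. This paper proves the same theorem without solving the second stage. One substitution bounds the expected profit by a sum of two functions of one variable, and the bound is attained, so two derivatives give the result. The case of equality identifies all optimal reports. They are unique unless the probability of call is zero or equal to a threshold set by the prices.
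\end{abstract}

\end{frontmatter}

\section{Introduction}

Demand response (DR) lets a power system meet a peak by lowering load. In an incentive-based program, an aggregator pays for each unit by which consumption falls short of a baseline, the amount that would have been used without the program. That amount cannot be metered, and a participant gains by making it look large.

In \citet{Chao2011}, the choice of baseline is examined as a source of illusory reductions, and having the customer buy his baseline is considered as a remedy. In \citet{Vuelvas2017}, the manipulation of a peak time rebate is studied by stochastic programming. In \citet{Muthirayan2017}, consumers with piecewise linear utility report their own baselines and are called at random. For sufficiently large rewards and penalties, they report truthfully as long as the probability of call does not exceed a threshold.

The contract studied here is due to \citet{Vuelvas2018}. Their main result, Theorem~3, gives the consumer's optimal reports, and the properties of the contract are deduced from it. It is proved backward in time. The best consumption after an arbitrary report is found through four cases for an uncalled consumer and eight cases, six of them feasible, for a called one. The two resulting partitions of the reports, into three and six regions, are then intersected, and the optima on the pieces are compared. We know of no other proof for this contract.

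The closest later analysis is that of \citet{Muthirayan2019}, who treat a different contract with random demand. Their reward is linear and becomes a charge above the reported baseline, and their penalty is smooth. The problem is then convex, and it is solved backward by first-order conditions. That argument does not apply directly here, because the reward is truncated at zero and the profit is not concave.

The contract and the formulas for the optimal reports belong to \citet{Vuelvas2018}. Within their model, which is recalled in Assumptions~\ref{as:G} and~\ref{as:call}, this paper adds the following.
\begin{itemize}
\item A self-contained proof of their Theorem~3, for every probability of call, from one inequality and two derivatives. Their second-stage Theorems~1 and~2 are neither used nor rederived, and the set of reports is never divided into regions.
\item The complete set of optimal reports, which is read from the case of equality.
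\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:contract} recall the consumer model and the contract. Section~\ref{sec:choices} states the results, and Section~\ref{sec:example} evaluates them on an example. Section~\ref{sec:discussion} interprets the argument and Section~\ref{sec:conclusions} concludes. The whole proof of the theorem is in \ref{app:main}.

\section{Setting}\label{sec:setting}

A single consumer is considered, so the consumer index is omitted. His true baseline is $b\ge0$, his preference parameter is $\gamma>0$, and the energy price is $p>0$. Write $t_+=\max(t,0)$, and let $s=b+p/\gamma$ be the saturation level.

\begin{asum}\label{as:G}
Consumption lies in $[0,q_{\max}]$, where $q_{\max}>s$, and its utility is
\[
G(q)=\begin{cases}
(\gamma b+p)q-\dfrac{\gamma}{2}q^2, & 0\le q\le s,\\[4pt]
G(s), & q>s.
\end{cases}
\]
\end{asum}

\begin{defn}
The payoff outside the program is $U(q)=G(q)-pq$.
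\end{defn}

Since $G'(q)=\gamma(s-q)_+$, the function $G$ is nondecreasing and
\begin{equation}\label{eq:U}
U'(q)=-\min\{\gamma(q-b),\,p\}.
\end{equation}
Thus $b$ is the unique maximizer of $U$, and a nonparticipant earns $U(b)=\gamma b^2/2$.

\section{Contract and problem statement}\label{sec:contract}

The aggregator announces a price $p_2>0$, which serves for both the reward and the penalty. The condition $p_2\ge p$ of \citet{Vuelvas2018} will not be needed.

\smallskip
\noindent\textbf{Stage 1)} The consumer reports a baseline $\hat b$ and a reduced consumption $\hat q$, with $0\le\hat q\le\hat b\le q_{\max}$.

\noindent\textbf{Stage 2)} He learns whether he is called ($r=1$) or not ($r=0$), and then chooses his consumption $q_r\in[0,q_{\max}]$.

\begin{defn}
The consumer pays $p\max(\hat b,q_0)$ if he is not called, and $pq_1-p_2(\hat b-q_1)_++p_2|q_1-\hat q|$ if he is. His profits in these two events are
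\begin{align*}
H_0&=G(q_0)-p\max(\hat b,q_0),\\
H_1&=U(q_1)+p_2(\hat b-q_1)_+-p_2|q_1-\hat q|.
\end{align*}
\end{defn}

\begin{asum}\label{as:call}
The probability of call $\rho\in[0,1]$ is known to the consumer and does not depend on his reports. He maximizes expected profit.
\end{asum}

Accordingly, the reports $(\hat b,\hat q)$ are \emph{optimal} if they maximize
\begin{equation}\label{eq:problem}
(1-\rho)\max_{q_0}H_0+\rho\max_{q_1}H_1 .
\end{equation}
This is problem~(5) of \citet{Vuelvas2018}. Call a feasible quadruple $(\hat b,\hat q,q_0,q_1)$ a \emph{plan}, and let
\[
J=(1-\rho)H_0+\rho H_1
\]
be its expected profit. The maxima in \eqref{eq:problem} are attained and involve separate variables, so \eqref{eq:problem} equals $\max_{q_0,q_1}J$. Hence the optimal reports are exactly the reports of the plans that maximize $J$.

\section{Consumer's optimal choices}\label{sec:choices}

Assumptions~\ref{as:G} and~\ref{as:call} hold throughout this section. The threshold probability is
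\[
\bar\rho=\frac{p}{p+p_2}.
\]

\subsection{Optimal reports}

Part~(i) below is Theorem~3 of \citet{Vuelvas2018}, and part~(ii) settles uniqueness. Both are proved in \ref{app:main}.

\begin{thm}\label{thm:main}
\textup{(i)} The reports
\begin{equation}\label{eq:reports}
\hat b^*=\begin{cases}
b+\dfrac{\rho p_2}{\gamma(1-\rho)}, & 0\le\rho\le\bar\rho,\\[8pt]
q_{\max}, & \bar\rho\le\rho\le1,
\end{cases}
\qquad
\hat q^*=\Bigl(b-\frac{p_2}{\gamma}\Bigr)_+
\end{equation}
are optimal. At $\rho=\bar\rho$, either value of $\hat b^*$ may be taken.

\textup{(ii)} If $\rho\notin\{0,\bar\rho\}$, no other reports are optimal. If $\rho=\bar\rho$, the optimal reports are those with $s\le\hat b\le q_{\max}$ and $\hat q=\hat q^*$. If $\rho=0$, they are those with $0\le\hat q\le\hat b\le b$.
\end{thm}

As $\rho$ rises from $0$ to $\bar\rho$, the reported baseline $\hat b^*$ moves from the true one to the saturation level. At the threshold the consumer is indifferent to further inflation, and above it he reports the cap.

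\subsection{Optimal profit and consumption}

The next two statements are proved in \ref{app:cor}.

\begin{cor}\label{cor:profit}
With $d=\min(b,p_2/\gamma)$, the maximum expected profit is
\[
J^*=\frac{\gamma b^2}{2}+\rho\Bigl(p_2d-\frac{\gamma d^2}{2}\Bigr)+\Delta,
\]
where
\[
\Delta=\begin{cases}
\dfrac{\rho^2p_2^2}{2\gamma(1-\rho)}, & \rho\le\bar\rho,\\[10pt]
(p+p_2)(\rho-\bar\rho)(q_{\max}-b)+\dfrac{(1-\rho)p^2}{2\gamma}, & \rho\ge\bar\rho.
\end{cases}
\]
\end{cor}

The three terms of $J^*$ are the payoff of a nonparticipant, the gain from the real reduction $d$, and the gain from gaming. For $b\ge p_2/\gamma$ this is Corollary~1 of \citet{Vuelvas2018}, once the term $-b\rho$ in its second branch is read as $-bp\rho$. For smaller $b$ the reduction is limited to $d=b$, which the formula printed there does not take into account.

\begin{cor}\label{cor:consumption}
After the reports \eqref{eq:reports}, it is optimal to consume $\min(\hat b^*,s)$ when not called and $\hat q^*$ when called.
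\end{cor}

\subsection{Contract properties}

The three properties found by \citet{Vuelvas2018} now follow.

\begin{cor}[Individual rationality]
For every $\rho$, an optimizing participant earns at least $\gamma b^2/2$ in expectation.
\end{cor}

\begin{cor}[Truthful reduced consumption]
For $\rho>0$, every optimal report has $\hat q=(b-p_2/\gamma)_+$, and a called consumer uses exactly this amount.
\end{cor}

\begin{cor}[Asymptotically truthful baseline]
For $0<\rho<\bar\rho$ the optimal reported baseline is unique, and it tends to $b$ as $\rho\to0$.
\end{cor}

The first holds because the plan $(b,b,b,b)$ earns $U(b)$. The other two follow from Theorem~\ref{thm:main} and from the equality $q_1=\hat q$ obtained in the proof of its part~(ii).

\section{Illustrative example}\label{sec:example}

Take the data of \citet{Vuelvas2018}, in dollars and kWh: $p=0.26$, $p_2=0.3$, $\gamma=0.05$, $b=8$ and $q_{\max}=16$. Then $s=13.2$, $\bar\rho=13/28$ and $\hat q^*=2$. For $\rho=0.1$, the reported baseline is $\hat b^*=26/3$, about $8.3\%$ above the true one. The consumer earns $1.6-1/90$ if he is not called and $2.7$ if he is, so $J^*=1.70$. Corollary~\ref{cor:profit} splits this amount into $1.60$ available without the program, $0.09$ from real reduction and $0.01$ from gaming.

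\section{Discussion}\label{sec:discussion}

Backward induction must find the best response to every report, including reports that the consumer would later prefer to break. This is what produces the many cases. An upper bound on the profit of whole plans avoids them, because it has to be exact only at the optimum. Bounding an objective and then attaining the bound is a standard method. The step specific to this contract is the substitution \eqref{eq:xy}, which removes the maximum in $H_0$ and the positive part in $H_1$ at once.

The bound has an economic reading. For $\rho<1$, the right side of \eqref{eq:bound} is
\[
(1-\rho)\bigl[G(x)-p_0x\bigr]+\rho\bigl[G(y)-(p+p_2)y\bigr],
\qquad p_0=p-\frac{\rho p_2}{1-\rho}.
\]
So the consumer reports two points of his demand curve. The reduced consumption is his demand at the price $p+p_2$, and the baseline is his demand at the discounted price $p_0$. The threshold $\bar\rho$, which also appears in \citet[Theorem~1]{Muthirayan2017}, is the probability at which $p_0$ reaches zero. The two prices have mean $(1-\rho)p_0+\rho(p+p_2)=p$. This is the counterpart of \citet[Theorem~1]{Muthirayan2019}, where expected marginal utility equals the retail price at the optimal report.

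The quadratic form of $G$ is used only to locate the maximizers. The bound and its attainment hold, with the same proof, for any continuous nondecreasing $G$ on $[0,q_{\max}]$, with $b$ a maximizer of $U$.

\section{Conclusions}\label{sec:conclusions}

In the model of \citet{Vuelvas2018}, the consumer's two-stage problem reduces to two independent maximizations in one variable. They give the optimal reports, the cases in which these are unique, and the properties of the contract. The argument assumes that the consumer knows his utility when he reports. Preferences that are still random at that time are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of \textup{(i)}]
Given any plan, put
\begin{equation}\label{eq:xy}
x=\max(\hat b,q_0,b),\qquad y=\min(q_1,b),
\end{equation}
so that $0\le y\le b\le x\le q_{\max}$. The function $G$ is nondecreasing, and replacing the argument of $U$ by its maximizer $b$ cannot lower $U$. Therefore
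\[
H_0\le U\bigl(\max(\hat b,q_0)\bigr)\le U(x),\qquad U(q_1)\le U(y).
\]
Also $(\hat b-q_1)_+\le x-y$, because $\hat b\le x$, $q_1\ge y$ and $x\ge y$. Dropping the penalty gives $H_1\le U(y)+p_2(x-y)$, and hence
\begin{equation}\label{eq:bound}
J\le\underbrace{(1-\rho)U(x)+\rho p_2x}_{A(x)}\;+\;\rho\,\underbrace{\bigl(U(y)-p_2y\bigr)}_{B(y)} .
\end{equation}
Conversely, for any $x\in[b,q_{\max}]$ and $y\in[0,b]$, the plan $\hat b=q_0=x$, $\hat q=q_1=y$ is feasible and gives equality in \eqref{eq:bound}. So the reports $(x,y)$ are optimal whenever $x$ maximizes $A$ on $[b,q_{\max}]$ and $y$ maximizes $B$ on $[0,b]$.

On these intervals, \eqref{eq:U} gives
\begin{equation}\label{eq:derivatives}
A'(x)=\rho p_2-(1-\rho)\min\{\gamma(x-b),\,p\},\qquad B'(y)=\gamma(b-y)-p_2 .
\end{equation}
The only maximizer of $B$ is thus $(b-p_2/\gamma)_+$. The derivative $A'$ starts at $\rho p_2\ge0$, has slope $-(1-\rho)\gamma$ on $[b,s]$, and equals $(p+p_2)(\rho-\bar\rho)$ from $s$ on. If $\rho<\bar\rho$, the only maximizer of $A$ is the zero $b+\rho p_2/(\gamma(1-\rho))$ of $A'$. If $\rho=\bar\rho$, that point is $s$, and the maximizers form $[s,q_{\max}]$. If $\rho>\bar\rho$, then $A'>0$ and the only maximizer is $q_{\max}$.
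\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $\rho>0$. The reports listed in (ii) have just been shown to be optimal. Conversely, an optimal plan must attain the largest value of the right side of \eqref{eq:bound}. So its $x$ maximizes $A$, its $y$ equals $\hat q^*$, its penalty vanishes, and $(\hat b-q_1)_+=x-y$. Since $A'(b)>0$, we have $x>b\ge y$, whence $\hat b-q_1=x-y$. Together with $\hat b\le x$ and $q_1\ge y$, this forces $\hat b=x$ and $q_1=y$. The vanishing penalty then gives $\hat q=q_1=\hat q^*$.

If $\rho=0$, then $J=H_0\le U(\max(\hat b,q_0))\le U(b)$. The last inequality is strict when $\hat b>b$, whereas $q_0=b$ gives $J=U(b)$ when $\hat b\le b$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:profit} and~\ref{cor:consumption}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:profit}]
We have $J^*=A(\hat b^*)+\rho B(\hat q^*)$ and $A(b)+\rho B(b)=\gamma b^2/2$. Since $\hat q^*=b-d$, integrating \eqref{eq:derivatives} gives $B(\hat q^*)-B(b)=p_2d-\gamma d^2/2$. The remaining term $A(\hat b^*)-A(b)$ is the area under $A'$ on $[b,\hat b^*]$. In the first branch of \eqref{eq:reports}, the region is a triangle of height $\rho p_2$ and base $\rho p_2/(\gamma(1-\rho))$. In the second, it is a rectangle of height $(p+p_2)(\rho-\bar\rho)$ and base $q_{\max}-b$, topped by a triangle of height $(1-\rho)p$ and base $p/\gamma$. In both cases the area is $\Delta$.
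\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consumption}]
Fix the reports \eqref{eq:reports}. As $\hat b^*\ge b$ and $U$ decreases beyond $b$, we have $H_0\le U(\max(\hat b^*,q_0))\le U(\hat b^*)$. Equality holds at $q_0=\min(\hat b^*,s)$, because $G$ is constant beyond $s$. With $y=\min(q_1,b)$, we also have
\[
H_1\le U(y)+p_2(\hat b^*-y)\le B(\hat q^*)+p_2\hat b^*,
\]
and equality holds at $q_1=\hat q^*$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Chao(2011)]{Chao2011}
Chao, H., 2011. Demand response in wholesale electricity markets: the choice of customer baseline. Journal of Regulatory Economics 39, 68--88.

\bibitem[Muthirayan et~al.(2019)]{Muthirayan2019}
Muthirayan, D., Baeyens, E., Chakraborty, P., Poolla, K., Khargonekar, P.P., 2019. A minimal incentive-based demand response program with self reported baseline mechanism. arXiv:1901.02923.

\bibitem[Muthirayan et~al.(2017)]{Muthirayan2017}
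Muthirayan, D., Kalathil, D., Poolla, K., Varaiya, P., 2017. Mechanism design for demand response programs. arXiv:1712.07742.

\bibitem[Vuelvas and Ruiz(2017)]{Vuelvas2017}
Vuelvas, J., Ruiz, F., 2017. Rational consumer decisions in a peak time rebate program. Electric Power Systems Research 143. Also arXiv:1802.08112.

\bibitem[Vuelvas et~al.(2018)]{Vuelvas2018}
Vuelvas, J., Ruiz, F., Gruosso, G., 2018. Limiting gaming opportunities on incentive-based demand response programs. arXiv:1802.08604. Statement and equation numbers refer to this preprint.

\end{thebibliography}

\end{document}
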